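# STEP SIZE THRESHOLDS FOR RESOLVENT ALGORITHMS WITH SEVERAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm of Bnouhachem, Noor, Massaq and Zhaohan for mixed quasi variational inequalities makes two forward-backward predictions and then projects onto a hyperplane given by the last one. We ask which constant steps $\rho$ are admissible when $m\ge2$ predictors are used and the operator is $L$-Lipschitz. In the unconstrained case, the algorithm converges for all solvable pseudomonotone problems if and only if $\rho L<h_m$, where $h_m$ is the least modulus of a zero of $\operatorname{Re}\sum_{k=1}^m(1-w)^{-k}$ in the unit disc. In particular, $h_2=\sqrt{4\sqrt2-5}$ and $mh_m\to2.8329\ldots$ With one linear constraint, no constant step is admissible. A modified corrector converges on every solvable monotone problem with a continuous skew-symmetric bifunction, convex in its first argument, if $\rho L<\sin\frac{\pi}{m+1}$. It can fail if $\rho L\ge\tan\frac{\pi}{m+1}$. We also find the exact time for which every nonconstant orbit of a Lipschitz vector field in a Hilbert space moves away from its initial point.

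2020 *Mathematics Subject Classification*: 49J40, 65K15, 47H05, 34C11.

*Key words and phrases*: Mixed quasi variational inequalities, predictor-corrector methods, resolvent operator, sharp step size.

## 1. INTRODUCTION

Projection and contraction methods [8, 13, 14] solve a variational inequality by alternating two operations. A forward-backward step produces a predictor, and the current iterate is then projected onto a hyperplane that separates it from the solutions. For an $L$-Lipschitz monotone operator, every constant step $\rho<1/L$ is admissible, as it is for Tseng's method [15]. Schemes with additional prediction stages have been proposed to improve efficiency, see [2, 7, 16]. Bnouhachem, Noor, Massaq and Zhaohan [1] treat mixed quasi variational inequalities with two predictors. The second is computed from the first alone, while the correction is applied to the original iterate. Their step comes from a line search, and their convergence theorem assumes that it stays bounded away from zero.

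This construction can be carried out with any number $m$ of predictors, and it is natural to ask how far the predictors may run before the last hyperplane stops separating. We know of no earlier answer for any $m\ge2$. The closest result we know concerns Lookahead, which averages the iterate with the last predictor. Pethick, Xie and Cevher [11] proved its global convergence with two forward steps and no constraints. Methods that restart every prediction from the current iterate, also studied in [11], approximate a resolvent and behave differently.

In this paper we answer the question for Lipschitz operators and all $m\ge 2$.

* For unconstrained pseudomonotone problems we find the exact threshold $h_m$ for $\rho L$ (Theorem 3.2). It follows from a sharp inequality which says that no Lipschitz map, in any dimension, is worse than a multiplication by a complex number (Theorem 3.1). For linear maps this is a case of von Neumann's inequality [10]. The new point is that it holds for nonlinear maps.
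* With constraints the threshold is zero, even for strongly monotone affine problems on a half-plane (Theorem 3.3). Moreover, the line search of [1] need not terminate (Remark 3.2).
* If the $m$ hyperplanes are added, the method converges for monotone operators and skew-symmetric bifunctions with an everywhere defined resolvent. Its threshold lies between $\sin\frac\pi{m+1}$ and $\tan\frac\pi{m+1}$ (Theorem 3.4).

Letting $m\to\infty$ gives a companion to Yorke's theorem [17] that nonconstant periodic orbits of an $L$-Lipschitz field have period at least $2\pi/L$. We show that every nonconstant orbit in a Hilbert space moves away from its initial point until time $2.8329\ldots/L$, and that this is sharp (Corollary 3.1). The bound on the turning rate of the velocity that underlies Yorke's theorem gives only $\pi/(2L)$ directly.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space, finite-dimensional unless stated otherwise, and let $K\subset H$ be nonempty, closed and convex. Let $T\colon H\to H$, and let $\varphi\colon K\times K\to\mathbb R$ be convex in its first argument. The *mixed quasi variational inequality* asks for $u\in K$ such that
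$$\langle Tu,v-u\rangle+\varphi(v,u)-\varphi(u,u)\ge0,\qquad\forall\,v\in K.\tag{2.1}$$
We call the problem *unconstrained* if $K=H$ and $\varphi=0$. In examples we identify $\mathbb R^2$ with $\mathbb C$.

**Definition 2.1.** The operator $T$ is *pseudomonotone* if $\langle Tu,v-u\rangle\ge0$ implies $\langle Tv,v-u\rangle\ge0$. The bifunction $\varphi$ is *skew-symmetric* if $\varphi(u,u)-\varphi(u,v)-\varphi(v,u)+\varphi(v,v)\ge0$ for all $u,v\in K$.

For $u\in K$ put
$$A(u)=\{\xi\in H:\ \varphi(v,u)-\varphi(u,u)\ge\langle\xi,v-u\rangle\ \ \forall\,v\in K\},$$
and let $A(u)=\emptyset$ otherwise. Then (2.1) reads $0\in Tu+A(u)$. Skew-symmetry makes $A$ monotone, so the resolvent $J_\rho=(I+\rho A)^{-1}$ is single-valued and nonexpansive. This is the resolvent characterized in [1, Lemma 2.1]. It is defined on all of $H$ if $\varphi$ is continuous and skew-symmetric [4, Lemma 2.12], or if $\varphi$ is lower semicontinuous and independent of its second argument. The solutions of (2.1) are the zeros of the residual $r(u)=u-J_\rho[u-\rho Tu]$.

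In the convergence theorems we make the following assumptions.

* **(A1)** $T$ is $L$-Lipschitz on $H$, with $L>0$. We write $h=\rho L$.
* **(A2)** $\varphi$ is skew-symmetric and $J_\rho$ is defined on all of $H$.
* **(A3)** The solution set $S^*$ is nonempty, and $\langle Tx+\xi,x-u^*\rangle\ge0$ for all $u^*\in S^*$, $x\in K$ and $\xi\in A(x)$.

The inequality in (A3) holds if $T$ is monotone, and also if $T$ is pseudomonotone and $\varphi=0$.

Given $x_0\in H$, define the predictors and their directions by
$$x_j=J_\rho[x_{j-1}-\rho Tx_{j-1}],\qquad d_j=x_{j-1}-x_j-\rho(Tx_{j-1}-Tx_j),\qquad 1\le j\le m.\tag{2.2}$$
Since $d_j\in\rho(Tx_j+A(x_j))$, assumption (A3) gives
$$\langle d_j,x_j-u^*\rangle\ge0,\qquad\forall\,u^*\in S^*.\tag{2.3}$$

The first two lemmas are standard.

**Lemma 2.1.** *Assume (A1)–(A3) and let $\kappa>0$. Suppose that to each $u\notin S^*$ there correspond $d\ne0$ and $\sigma\in\mathbb R$ with*
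$$\langle d,u-u^*\rangle\ge\sigma\ge\kappa\|d\|\,\|r(u)\|,\qquad\forall\,u^*\in S^*.$$
*Then the iteration $u^{n+1}=u^n-\sigma d/\|d\|^2$ stops at a solution or converges to one, and*
$$\|u^{n+1}-u^*\|^2\le\|u^n-u^*\|^2-\kappa^2\|r(u^n)\|^2.\tag{2.4}$$

*Proof.* Expanding the square shows that $\|u^n-u^*\|^2$ decreases by at least $\sigma^2/\|d\|^2$, which gives (2.4). Hence $\{u^n\}$ is bounded and $r(u^n)\to0$. By continuity of $r$, a cluster point is a solution. By (2.4), the whole sequence converges to it. □

**Lemma 2.2.** [6] *If $N\ge2$, $z_0+\dots+z_{N-1}=0$ and $z_N=z_0$, then*
$$4\sin^2\frac\pi N\sum_{j=0}^{N-1}\|z_j\|^2\le\sum_{j=0}^{N-1}\|z_{j+1}-z_j\|^2.$$

We next introduce the constants. For $|w|<1$, $z\in\mathbb C$, $0\le h<1$ and $s\ge0$, put
$$P_m(w)=\sum_{k=1}^m(1-w)^{-k},\qquad c_m(h)=\min_{|w|\le h}\operatorname{Re}P_m(w),$$
$$E(z)=\frac{e^z-1}{z},\qquad c(s)=\min_{|z|\le s}\operatorname{Re}E(z).$$
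By the minimum principle, these minima are attained on the boundary circles, and $c_m$ and $c$ are continuous and strictly decreasing. Also $c_m(0)=m$ and $c(0)=1$. We shall use the elementary fact that
$$|w|<\sin\frac{\pi}{m+1}\quad\text{implies}\quad|\arg(1-w)|<\frac\pi{m+1}.\tag{2.5}$$

**Lemma 2.3.** (a) *For $m\ge2$, the function $c_m$ has a unique zero $h_m$, and $h_m<\sin\frac\pi{m+1}$. If $|w|=h_m$ and $\operatorname{Re}P_m(w)=0$, then $\operatorname{Re}w>0$.*

(b) $h_2=\sqrt{4\sqrt2-5}=0.8104\ldots$

(c) *The function $c$ has a unique zero $R$, and $mh_m\to R$. Moreover $R=\sqrt{1+b^2}=2.8329\ldots$, where $b$ is the root of $\cos b+b\sin b=1/e$ in $(0,\pi)$.*

The number $R$ is the radius of starlikeness of $e^z-1$, see [9].

*Proof.* (a) Let $\theta=\pi/(m+1)$. Pairing the indices $k$ and $m+1-k$ gives
$$f(t):=\sum_{k=1}^mt^k\cos k\theta=\sum_{1\le k<(m+1)/2}(t^k-t^{m+1-k})\cos k\theta.$$
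Thus $f(t)<0$ for $t>1$, and $f(t)\ge0$ for $0<t\le1$. The point defined by $1-w=e^{-i\theta}\cos\theta$ has $|w|=\sin\theta$ and $\operatorname{Re}P_m(w)=f(1/\cos\theta)<0$. Hence $h_m$ exists and $h_m<\sin\theta$.

If $|w|=h_m$ and $|1-w|\ge1$, then (2.5) gives $\operatorname{Re}P_m(w)>f(1/|1-w|)\ge0$. So a zero on this circle has $|1-w|<1$, and therefore $\operatorname{Re}w>0$.

(b) Let $t=\cos\arg(1-w)>0$. The equation $\operatorname{Re}P_2(w)=0$ reads $|1-w|=(1-2t^2)/t$. It gives $|w|^2=8t^2+t^{-2}-5\ge4\sqrt2-5$. Equality holds for $t^2=1/\sqrt8$, and this value is admissible since $1-2t^2>0$.

(c) Since $\operatorname{Re}E(i\pi)=0$, the zero $R$ exists and $R\le\pi$. The functions $P_m(z/m)/m=((1-z/m)^{-m}-1)/z$ converge to $E$ locally uniformly. Hence
$$c_m(s/m)/m\to c(s),\tag{2.6}$$
and $mh_m\to R$.

Let $z=a+ib$, with $b\ge0$, minimize $\operatorname{Re}E$ on $|z|=R$. Then $b>0$, and $E(z)=iq$ with $q$ real and nonzero. The tangential derivative of $\operatorname{Re}E$ vanishes at $z$, so $zE'(z)=e^z-iq$ is real. As $e^z=1+iqz$, this gives $qa=q$, that is, $a=1$. Now $\operatorname{Re}[(e^z-1)\bar z]=0$ becomes $\cos b+b\sin b=1/e$. The left side increases from $1$ on $[0,\pi/2]$ and decreases to $-1$ on $[\pi/2,\pi]$, so the root is unique. □

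## 3. MAIN RESULTS

We begin with the $m$-predictor form of the method of [1].

**Algorithm 3.1**

Step 1. Choose $u^0\in H$, $\rho>0$ and an integer $m\ge1$. Let $n=0$.

Step 2. If $r(u^n)=0$, stop. Otherwise compute (2.2) with $x_0=u^n$.

Step 3. Put $d=d_m$ and $\sigma=\langle x_0-x_m,d_m\rangle$.

Step 4. Set $u^{n+1}=u^n-\alpha_nd$, where $\alpha_n=\sigma/\|d\|^2$ (and $\alpha_n=0$ if $d=0$). Replace $n$ by $n+1$ and return to Step 2.

For $m=2$ this is [1, Algorithm 3.1] with a constant step. Convergence depends on a lower bound for $\sigma$. As in performance estimation [5], we obtain the bound by adding Lipschitz inequalities with nonnegative weights. The first lemma constructs the weights for every $m$.

In the next two lemmas, $0<h<\sin\frac\pi{m+1}$, $|w|=h$ and $\operatorname{Im}w>0$. By (2.5),
$$\eta:=1-w=|\eta|e^{-i\vartheta},\qquad 0<\vartheta<\frac\pi{m+1}.$$
Put $q_k=1+\eta+\dots+\eta^{k-1}$ and $Q=q_1+\dots+q_m$. Then
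$$P_m'(w)=\sum_{k=1}^mk\eta^{-k-1}=\eta^{-m-1}Q.\tag{3.1}$$

**Lemma 3.1.** *There are $\Lambda_1,\dots,\Lambda_m>0$ and $M_1,\dots,M_m\ge0$ such that, with $\Lambda_{m+1}=0$,*
$$\Lambda_k-\bar\eta\Lambda_{k+1}+M_kq_k=Q,\qquad1\le k\le m.\tag{3.2}$$

*Proof.* Let $s_k=\operatorname{Im}\bar q_k=\sum_{j=0}^{k-1}|\eta|^j\sin j\vartheta$. Then $s_1=0$, and $s_k>0$ for $2\le k\le m+1$. For $1\le j<l\le m$ we have
$$\operatorname{Im}(q_j\bar q_l)=\sum_{0\le a<j\le b<l}|\eta|^{a+b}\sin\big((b-a)\vartheta\big)>0.$$
Put $G_k=\bar q_1+\dots+\bar q_k$, $G_0=0$, and $\tau_k=-\operatorname{Im}(QG_{k-1})$. Since $G_m=\bar Q$, we have $\tau_1=\tau_{m+1}=0$ and
$$\tau_k=\operatorname{Im}\Big(Q\sum_{l=k}^m\bar q_l\Big)=\sum_{1\le j<k\le l\le m}\operatorname{Im}(q_j\bar q_l)>0,\qquad2\le k\le m.$$
Define $\Lambda_k=\tau_k/s_k$ for $2\le k\le m+1$, and $N_k=Q+\bar\eta\Lambda_{k+1}$ for $1\le k\le m$. From $\bar q_{k+1}=1+\bar\eta\bar q_k$ we obtain
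$$\operatorname{Im}(N_k\bar q_k)=(\tau_k-\tau_{k+1})+\Lambda_{k+1}s_{k+1}=\tau_k.\tag{3.3}$$

For $k=1$, (3.3) says that $N_1$ is real. Take $\Lambda_1=N_1$ and $M_1=0$. Then $\Lambda_1\operatorname{Im}\eta=\operatorname{Im}(\eta Q)<0$, because $\eta Q$ is a positive combination of $\eta,\dots,\eta^m$. Hence $\Lambda_1>0$.

For $k\ge2$, (3.3) gives $\operatorname{Im}[(N_k-\Lambda_k)\bar q_k]=0$. So $N_k-\Lambda_k=M_kq_k$ with $M_k$ real, which is (3.2). Taking imaginary parts gives
$$M_ks_k=-\operatorname{Im}Q-\Lambda_{k+1}\operatorname{Im}w.$$
Since $\bar w\bar q_j=1-\bar\eta^j$, we have $\bar wG_k=k+1-\bar q_{k+1}$. Hence $s_{k+1}=-\operatorname{Im}(\bar wG_k)$, and in particular $s_{m+1}=\operatorname{Im}(wQ)$. Therefore
$$\begin{aligned}M_ks_ks_{k+1}&=\operatorname{Im}Q\,\operatorname{Im}(\bar wG_k)+\operatorname{Im}w\,\operatorname{Im}(QG_k)\\&=\operatorname{Im}G_k\,\operatorname{Im}(wQ)=(s_1+\dots+s_k)\,s_{m+1}>0.\qquad\square\end{aligned}$$

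**Lemma 3.2.** *Write $wP_m'(w)=-\beta+i\gamma$, and suppose that $\gamma\ge0$. Let $v_0,\dots,v_m$ be vectors in a real Hilbert space, put $y_k=v_1+\dots+v_k$, and assume that*
$$\|v_k-v_{k-1}\|\le h\|v_k\|,\qquad\|v_k-v_0\|\le h\|y_k\|,\qquad1\le k\le m.\tag{3.4}$$
*Then*
$$2\beta\langle y_m,v_0\rangle\ge\big(2\beta\operatorname{Re}P_m(w)-\gamma\operatorname{Im}P_m(w)\big)\|v_0\|^2.\tag{3.5}$$

*Proof.* Put $\omega=|\eta|^{-2m-2}$, $\lambda_k=\omega|\eta|^{2k}\Lambda_k$ and $\mu_k=\omega|\eta|^{2k}M_k$. For $a=(a_0,\dots,a_m)\in\mathbb C^{m+1}$ write $\Sigma_k(a)=a_1+\dots+a_k$, with $\Sigma_0(a)=0$. Define the symmetric bilinear form
$$\begin{aligned}B(a,b)={}&\sum_{k=1}^m\lambda_k\big[(a_k-a_{k-1})(b_k-b_{k-1})-h^2a_kb_k\big]\\&+\sum_{k=1}^m\mu_k\big[(a_k-a_0)(b_k-b_0)-h^2\Sigma_k(a)\Sigma_k(b)\big].\end{aligned}$$
Let $V_k=\eta^{-k}$, and write $V=X+iY$ with $X,Y$ real. Then
$$V_k-V_{k-1}=wV_k,\qquad V_k-V_0=w\Sigma_k(V),\qquad\Sigma_k(V)=V_kq_k,\qquad\Sigma_m(V)=P_m(w).$$
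Every bracket in $B(V,\bar V)$ vanishes, so
$$B(X,X)+B(Y,Y)=0.\tag{3.6}$$

Let $b$ be real with $b_0=0$, and put $e_k=b_k-\bar w\Sigma_k(b)$ for $0\le k\le m$. Then $e_0=0$, and for $k\ge1$,
$$e_k-e_{k-1}=b_k-b_{k-1}-\bar wb_k,\qquad e_k=\bar\eta\Sigma_k(b)-\Sigma_{k-1}(b).$$
We use in turn $h^2=w\bar w$, summation by parts, (3.2) and (3.1):
$$\begin{aligned}B(V,b)&=w\sum_{k=1}^m\big[\lambda_kV_k(e_k-e_{k-1})+\mu_kV_kq_ke_k\big]\\&=\omega w\sum_{k=1}^m\bar\eta^k(\Lambda_k-\bar\eta\Lambda_{k+1}+M_kq_k)\,e_k\\&=\omega wQ\,\bar\eta^{m+1}\Sigma_m(b)=wP_m'(w)\,\Sigma_m(b).\end{aligned}$$
Thus
$$B(X,b)=-\beta\,\Sigma_m(b),\qquad B(Y,b)=\gamma\,\Sigma_m(b).\tag{3.7}$$

Let $Z=(Z_{jk})_{j,k=1}^m$ be the matrix of $B$ on the real vectors with $b_0=0$. Its off-diagonal entries are nonpositive. We have $Y_0=0$ and $Y_k=|\eta|^{-k}\sin k\vartheta>0$ for $1\le k\le m$. By (3.7), every entry of $ZY$ equals $\gamma$. The usual ground state identity now gives
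$$B(b,b)=\gamma\sum_{k=1}^m\frac{b_k^2}{Y_k}-\sum_{1\le j<k\le m}Z_{jk}Y_jY_k\Big(\frac{b_j}{Y_j}-\frac{b_k}{Y_k}\Big)^2\ge0.$$

Take any real $a$, and apply this to $b=a-a_0X$. By (3.6) and (3.7), $B(X,X)=-\gamma\operatorname{Im}P_m(w)$. Hence
$$B(a,a)\ge-\gamma a_0^2\operatorname{Im}P_m(w)-2\beta a_0\big(\Sigma_m(a)-a_0\operatorname{Re}P_m(w)\big).$$
Sum this inequality over the coordinates of $(v_0,\dots,v_m)$ in an orthonormal basis of their span. The resulting left side is nonpositive by (3.4), and (3.5) follows. □

The next theorem is the key estimate. It requires no monotonicity.

**Theorem 3.1.** *Let $T$ be an $L$-Lipschitz map of a real Hilbert space of any dimension. Let $x_j=x_{j-1}-\rho Tx_{j-1}$ for $1\le j\le m$, and let $0<h=\rho L<\sin\frac\pi{m+1}$. Then*
$$\langle x_0-x_m,\rho Tx_m\rangle\ge c_m(h)\,\|\rho Tx_m\|^2.\tag{3.8}$$
*The constant is attained by a linear map of the plane.*

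*Proof.* Put $v_k=\rho Tx_{m-k}$. Then $v_k=x_{m-k}-x_{m-k+1}$ and $y_k=x_{m-k}-x_m$ for $1\le k\le m$. So (3.4) follows from the Lipschitz condition.

The function $g(\theta)=\operatorname{Re}P_m(he^{i\theta})$ is even, and $g(0)>m>c_m(h)$. It therefore takes the value $c_m(h)$ at some $\theta_*\in(0,\pi]$. Write $wP_m'(w)=-\beta(\theta)+i\gamma(\theta)$ for $w=he^{i\theta}$, so that $g'=-\gamma$. Minimality on the disc gives $\gamma(\theta_*)=0$ and $\beta(\theta_*)\ge0$.

Formula (3.1) also holds at $w=he^{i\theta_*}$. There $Q\ne0$, since $Q$ is a positive combination of $1,\eta,\dots,\eta^{m-1}$, which lie in a sector of angle less than $\pi$. Hence $\beta(\theta_*)>0$.

By the mean value theorem there are $\theta_l\in(0,\theta_*)$ with $\theta_l\to\theta_*$ and $g'(\theta_l)\le0$. Lemma 3.2 applies at each point $he^{i\theta_l}$. Passing to the limit in (3.5) and dividing by $2\beta(\theta_*)$, we obtain (3.8).

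Finally, if $H=\mathbb C$ and $\rho Tx=wx$, then $x_0-x_m=P_m(w)\rho Tx_m$. Hence
$$\langle x_0-x_m,\rho Tx_m\rangle=\operatorname{Re}P_m(w)\,|\rho Tx_m|^2,\tag{3.9}$$
and $w=he^{i\theta_*}$ gives equality in (3.8). □

**Remark 3.1.** For $m=2$ and $h^2=4\sqrt2-5$, the argument reduces to an identity that can be checked by expansion:
$$\begin{aligned}&(2+4\sqrt2)\langle y_2,v_0\rangle+(5+4\sqrt2)\big(\|v_1-v_0\|^2-h^2\|v_1\|^2\big)+\big(\|v_2-v_1\|^2-h^2\|v_2\|^2\big)\\&\qquad+\big(\|v_2-v_0\|^2-h^2\|y_2\|^2\big)=\big\|(2+\sqrt2)v_0-2v_1+(2\sqrt2-2)v_2\big\|^2.\end{aligned}$$

We can now determine the admissible steps of Algorithm 3.1 for unconstrained problems.

**Theorem 3.2.** *Let $m\ge2$, and consider unconstrained problems.*

(a) *If (A1) and (A3) hold and $h=\rho L<h_m$, then Algorithm 3.1 stops at a solution or converges to one. Moreover,*
$$\alpha_n\ge c_m(h)\ge m\,\frac{h_m-h}{h_m+h},$$
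*and (2.4) holds with $\kappa=c_m(h)(1-h)^m$.*

(b) *If $\rho L\ge h_m$, there is a strongly monotone $L$-Lipschitz linear map of $\mathbb R^2$ for which $u^n=u^0$ for all $n$ and all $u^0\neq0$, although $S^*=\{0\}$.*

*Proof.* (a) Here $d_j=\rho Tx_j$ and $r(x_0)=\rho Tx_0$. The Lipschitz condition gives $\|Tx_j\|\ge(1-h)\|Tx_{j-1}\|$. Hence $\|d\|\ge(1-h)^m\|r(x_0)\|>0$ when $x_0\notin S^*$. By (2.3), Lemma 2.3(a) and Theorem 3.1,
$$\langle d,x_0-u^*\rangle\ge\sigma\ge c_m(h)\|d\|^2\ge\kappa\|d\|\,\|r(x_0)\|.$$
So Lemma 2.1 applies. The lower bound for $c_m(h)$ is Harnack's inequality for $\operatorname{Re}P_m$, which is positive on $|w|<h_m$.

(b) Take $\rho Tx=wx$ with $|w|=h_m$ and $\operatorname{Re}P_m(w)=0$. This map is strongly monotone by Lemma 2.3(a), and $\sigma=0$ by (3.9). □

**Corollary 3.1.** *Let $f$ be an $L$-Lipschitz vector field on a real Hilbert space of any dimension, and let $x(\cdot)$ be a nonconstant solution of $\dot x=f(x)$. For $0<t<R/L$,*
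$$\frac{d}{dt}\|x(t)-x(0)\|^2\ge2t\,c(Lt)\,\|\dot x(t)\|^2>0.$$
*For every $t>R/L$, there is a linear $L$-Lipschitz field in the plane for which this derivative is negative at time $t$.*

*Proof.* Apply Theorem 3.1 with $T=-f$, $\rho=t/m$ and $x_0=x(0)$. This is allowed for large $m$, since $Lt<\pi$. It gives
$$\langle x_m-x_0,f(x_m)\rangle\ge t\,\frac{c_m(Lt/m)}{m}\,\|f(x_m)\|^2.$$
The Euler approximations $x_m$ converge to $x(t)$, so (2.6) gives the first inequality. The velocity never vanishes, by uniqueness of solutions.

For $f(x)=-zx$ on $\mathbb C$ we have $x(t)-x(0)=tE(tz)\dot x(t)$. If $t>R/L$, we can choose $|z|=L$ with $\operatorname{Re}E(tz)=c(Lt)<0$. □

In the presence of a constraint, the second predictor changes the situation completely.

**Theorem 3.3.** *Let $m\ge2$ and $\rho,L>0$. Let $K$ be the closed upper half-plane and $\varphi=0$. There are a strongly monotone $L$-Lipschitz affine map $T$ and an interior point $u^0$ of $K$ such that $u^0\notin S^*$ and Algorithm 3.1 gives $u^n=u^0$ for all $n$.*

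*Proof.* Choose $w=a+ib$ with $0<a<1$, $b>0$ and $|w|\le\rho L$. Put $\varepsilon=(1-a)^m$, and define $p,q>0$ by
$$(1-a)p=\frac{1+\varepsilon}2,\qquad bq=\frac{1-\varepsilon}2.$$
Let $\rho Tx=wx+iq$ and $u^0=p+iq$. The unique solution is $0$.

We have $u^0-\rho Tu^0=1-i(aq+bp)$, so $x_1=1$. For real $x>0$, the point $x-\rho Tx$ lies below the real axis and has real part $(1-a)x$. Hence $x_j=(1-a)^{j-1}$ for $j\ge1$. Since $m\ge2$, the direction $d_m=(x_{m-1}-x_m)(1-w)$ is a positive multiple of $1-w$. Finally,
$$\langle u^0-x_m,1-w\rangle=(1-a)p-\varepsilon-bq=0.$$
Thus $\sigma=0$. □

**Remark 3.2.** The line search in [1] does not remove the difficulty. It accepts a step only if
$$r_1=\frac{\rho\,|\langle x_1-x_2,Tx_0-Tx_1\rangle-\langle x_0-x_2,Tx_1-Tx_2\rangle|}{\|x_1-x_2\|^2}$$
is at most a prescribed constant less than $2$. Take $K=\mathbb R\subset\mathbb C$, $\varphi=0$, $Tx=(1+i)x$ and $x_0=1+i$. For every $\rho>0$ we get $x_1=1$, $x_2=1-\rho$ and $r_1=2+\rho$. Both residuals in the stopping tests of [1] have norm $1$. Thus, for any tolerance below $1$, the search never ends, contrary to [1, Lemma 3.1]. The proof of that lemma uses $x_1\to x_0$ as $\rho\to0$. This fails when $x_0\notin K$, and the algorithm does not keep its iterates in $K$.

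To treat the general problem (2.1), we add the $m$ inequalities (2.3). The directions telescope, and no further evaluation of $T$ or $J_\rho$ is needed.

**Algorithm 3.2**

Steps 1, 2 and 4 are those of Algorithm 3.1.

Step 3. Put
$$d=\sum_{j=1}^md_j=x_0-x_m-\rho(Tx_0-Tx_m),\qquad\sigma=\sum_{j=1}^m\langle d_j,x_0-x_j\rangle.$$

The proof below uses Lemma 2.2 in the manner of the period bounds for discrete orbits in [3]. The example in part (b) uses two equal rotations, a pair also used by Shehu [12] for reflected splitting methods.

**Theorem 3.4.** (a) *Assume (A1)–(A3), and let $m\ge1$ and $h=\rho L<\sin\frac\pi{m+1}$. Then Algorithm 3.2 stops at a solution of (2.1) or converges to one, and (2.4) holds with*
$$\kappa=\frac{\delta}{2(1+h)},\qquad\delta=1-\frac{h}{\sin\frac\pi{m+1}}.$$

(b) *If $m\ge2$ and $\rho L\ge\tan\frac\pi{m+1}$, there are a monotone $L$-Lipschitz linear map $T$ of $\mathbb R^2$ and a bilinear skew-symmetric bifunction $\varphi$ for which $u^n=u^0$ for all $n$ and all $u^0\ne0$, although $S^*=\{0\}$.*

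*Proof.* (a) Adding the inequalities (2.3) gives $\langle d,x_0-u^*\rangle\ge\sigma$. Close the polygon of predictors by setting $x_{m+1}:=x_0$, and put
$$D=\sum_{j=0}^m\|x_{j+1}-x_j\|^2.$$
Summation by parts gives
$$\sum_{j=1}^m\langle x_{j-1}-x_j,x_0-x_j\rangle=\frac D2,\qquad\sum_{j=1}^m\langle Tx_j-Tx_{j-1},x_0-x_j\rangle=\sum_{j=0}^m\langle Tx_j,x_{j+1}-x_j\rangle.$$
In the last sum we may replace $Tx_j$ by $z_j=Tx_j-\frac1{m+1}\sum_{l=0}^mTx_l$, because the increments add up to zero. By Lemma 2.2 and (A1),
$$\sum_{j=0}^m\|z_j\|^2\le\frac{L^2D}{4\sin^2\frac\pi{m+1}}.$$
The Cauchy–Schwarz inequality now yields $\sigma\ge\delta D/2$.

Since $\|d\|\le(1+h)\sqrt D$ and $\|r(x_0)\|=\|x_0-x_1\|\le\sqrt D$, we get $\sigma\ge\kappa\|d\|\,\|r(x_0)\|$. If $x_0\notin S^*$, then $D>0$, so $\langle d,x_0-u^*\rangle>0$ and $d\ne0$. Lemma 2.1 completes the proof of (a).

(b) Let $t=\tan\frac\pi{m+1}$, $K=H=\mathbb C$, $\rho Tx=itx$ and $\rho\varphi(v,u)=\langle itu,v\rangle$. Then $\varphi$ is skew-symmetric, $A=T$ and $S^*=\{0\}$. The predictors are $x_j=\chi^jx_0$, where
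$$\chi=\frac{1-it}{1+it}=e^{-2\pi i/(m+1)}.$$
Hence $d_j=2itx_j$ and $x_1+\dots+x_m=-x_0$. Since $\langle d_j,x_j\rangle=0$, we obtain $\sigma=\langle-2itx_0,x_0\rangle=0$. □

**Remark 3.3.** By Lemma 2.3(a), for each $m\ge2$ Algorithm 3.2 admits strictly larger steps than Algorithm 3.1, even on unconstrained problems. The ratio of the two bounds in Theorem 3.4 is $1+O(m^{-2})$. In particular, $m$ times the threshold of Algorithm 3.2 over the class (A1)–(A3) tends to $\pi$.

## 4. CONCLUSIONS

For both correctors studied here, additional predictors must share a total step $m\rho$ of order $1/L$. With the corrector of [1] and no constraints, the exact condition is $\rho L<h_m$, and $mh_m\to2.8329\ldots$ With constraints, that corrector has no uniformly admissible constant step once $m\ge2$. Adding the hyperplanes restores convergence for mixed quasi variational inequalities under (A1)–(A3), with the asymptotically sharp bound $\pi/L$ on the total step. We have not determined the exact threshold of Algorithm 3.2 for a fixed $m\ge2$, and we do not know whether it is larger when $\varphi$ is independent of its second argument.
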